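# Robust Learning with Quasi-Concave Adversaries: Lower Bounds for Attack Tracking and the Oracle Complexity of Training

Claude

*Autonomous unpublished manuscript*

## Abstract

The saddle-point approach to adversarial training keeps one perturbation per sample and improves it by one gradient step per epoch. Its analysis assumes a loss that is concave in the perturbation, which already fails for logistic regression. We study what survives when each sample's loss is only quasi-concave in its own perturbation. Losses are Lipschitz, domains have constant Euclidean radius, the dimension is unrestricted, and a first-order oracle supplies ascent directions.

The one-step guarantee is lost. Against an arbitrary sequence of models, a deterministic attacker with $B$ oracle calls per epoch can be forced to trail the best fixed perturbation by $1/(5(B+1))$ on average, for any number of epochs $K$. This is tight up to logarithms when $K\ge B$. A randomized attacker with $B=K^{o(1)}$ can be forced to trail by $K^{-o(1)}$, whereas concavity gives $K^{-1/2}$ with $B=1$.

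The total oracle cost of training nevertheless stays the same up to logarithms. If the losses are convex in the model, a deterministic algorithm finds an $\epsilon$-optimal robust model for $N$ samples with $\tilde O(N\epsilon^{-2})$ calls. The randomized complexity is $\tilde\Theta(\min\{N,\epsilon^{-2}\}\,\epsilon^{-2})$, with or without concavity.

## 1. Introduction

Standard adversarial training solves an attack problem before every model update [2], so the cost of attacking multiplies the cost of learning. Esfandiari et al. [1] proposed the stochastic saddle-point dynamical system (SSDS) to avoid this product. Each sample keeps its own perturbation, which receives one ascent step per epoch, and the attack accumulates while the model trains. They state an asymptotic convergence theorem for losses that are convex in the model and strictly concave in the perturbation, and they leave weaker assumptions to future work.

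Concavity is the more restrictive of the two assumptions. The logistic loss of a linear classifier is convex in the perturbation. It is, however, quasi-concave: its superlevel sets are convex. Quasi-concavity is enough for a single attack, since normalized gradient ascent reaches accuracy $\epsilon$ in $O(\epsilon^{-2})$ steps, as it does for concave functions [10, 11].

Accumulating attacks is harder, because quasi-concavity is not preserved by addition. The design of [1] involves two sums, one over epochs and one over samples. We show that the sum over epochs is a real obstruction to one-step attackers. We also show that training can be reorganized so that neither sum costs more than logarithmic factors.

**Contributions:** In the Lipschitz, dimension-free oracle model of Section 3: (i) we prove that an attacker with a bounded number of calls per epoch has no polynomial rate of convergence against arbitrary quasi-concave losses, even with randomization and unlimited memory; (ii) we determine the optimal long-run error of deterministic attackers with $B$ calls per epoch, $\tilde\Theta(1/B)$; (iii) for losses convex in the model, we give a training algorithm with $\tilde O(N\epsilon^{-2})$ calls, which improves on the $O(\epsilon^{-4})$ of nested training when $N\ll\epsilon^{-2}$; (iv) we show that the better of these two bounds is optimal up to logarithms, even for concave losses.

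## 2. Related Work

We group earlier work under (1) adversarial attack and defense, (2) robust optimization, and (3) the techniques that we borrow.

**Adversarial Attack and Defense:** Nested training with projected gradient attacks is due to Madry et al. [2]. Reusing perturbations across updates appears in [3] as well as in [1]. Balcan et al. [4] show that alternating best responses can fail to converge for linear classifiers. Liu et al. [5] smooth general per-sample maxima and obtain stationarity guarantees.

**Robust Optimization:** For concave losses, online gradient ascent has average regret $K^{-1/2}$ [6], and averaged descent–ascent trains with $O(N\epsilon^{-2})$ calls [7]. Giving each uncertain parameter a no-regret algorithm is the basis of [8, 9]. Our Theorem 3 limits this approach for quasi-concave uncertainty. Sion's theorem [12] covers one quasi-concave adversary but does not apply directly to a sum of them. For that sum, we know of no published dimension-free bound better than the one obtained by nesting normalized ascent [10, 11] inside a subgradient method.

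**Techniques:** The closest algorithm to ours is that of Dong et al. [13]. They keep a separate outer approximation for each summand, use the entropic barrier [14], and bound the number of cuts by the total effective dimension. Their summands depend on known sets of coordinates. Ours have no such structure, so the relevant subspaces must be learned. We also use recursive regularization [15] and the eigenvalue threshold of online principal component analysis [16].

Theorem 3(b) hides a solution by limited independence, as in planted satisfiability [17]. Theorem 4 follows the classical chain and random rotation method [18, 19]. A bilinear term flattened near the origin, similar to the one used there, appears in [20].

## 3. Problem Formulation

All norms are Euclidean, and $P_V$ denotes orthogonal projection onto $V$. Sample $i$ has a known compact convex uncertainty set $\mathcal U_i\subset\mathbb R^m$, which contains $0$ and lies in the unit ball. Any $\ell_p$ budget has this form after rescaling by its Euclidean radius. The loss $L_i(w,u)$ is defined on $W\times\mathcal U_i$, where $W=\{w\in\mathbb R^n:\|w\|\le2\}$. The robust learning problem is

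$$
\Phi^\star=\min_{\|w\|\le1}\Phi(w),\qquad \Phi=\frac1N\sum_{i=1}^N\phi_i,\qquad \phi_i(w)=\max_{u\in\mathcal U_i}L_i(w,u). \tag{1}
$$

A model is *$\epsilon$-optimal* if $\|w\|\le1$ and $\Phi(w)\le\Phi^\star+\epsilon$.

**Assumption 1.** *Each $L_i$ is convex in $w$ and 1-Lipschitz in each argument. An oracle call at $(i,w,u)$ returns $L_i(w,u)$, a subgradient $g$ in $w$ with $\|g\|\le1$, and a vector $b$ with $\|b\|\le1$ such that $f=L_i(w,\cdot)$ satisfies*

$$
f(u')-f(u)\le\max\{0,\langle b,u'-u\rangle\}\qquad\text{for all }u'\in\mathcal U_i. \tag{2}
$$

**Remark 1.** Condition (2) is the first-order form of quasi-concavity. It implies quasi-concavity: if $u$ lies on a segment, then one endpoint $u'$ has $\langle b,u'-u\rangle\le0$. For concave $f$, a supergradient satisfies (2).

More generally, let $f$ be differentiable, 1-Lipschitz and quasi-concave on $\mathbb R^m$, with a gradient that vanishes only at maximizers. Take $b=\nabla f(u)/\|\nabla f(u)\|$, or $b=0$ at a maximizer. Then $f\le f(u)$ on the set $\{u':\langle b,u'-u\rangle\le0\}$, and (2) follows from the Lipschitz property.

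Up to scaling, Assumption 1 covers every convex increasing Lipschitz function of a Lipschitz convex–concave score. This includes the logistic loss of a binary linear classifier.

To isolate the task that SSDS assigns to one perturbation, we use the following game.

**Definition 1 (Attack tracking).** *Let $\mathcal U$ be an uncertainty set, and let $f_1,\dots,f_K$ be 1-Lipschitz functions on $\mathcal U$. Each has an oracle that returns its value and a vector $b$ as in (2). In epoch $k$, a $B$-call tracker makes at most $B$ calls to $f_k$ and then plays $u_k\in\mathcal U$. Its regret is*

$$
\mathrm{Reg}=\max_{u\in\mathcal U}\frac1K\sum_{k=1}^K\big(f_k(u)-f_k(u_k)\big).
$$

Here $f_k$ represents the loss of one sample under the model of epoch $k$, and the update schedule of [1] corresponds to $B=1$.

We count oracle calls only. Memory and arithmetic are unrestricted. In the training bounds, $\tilde O$ hides powers of $\log(1/\epsilon)$ and has no dependence on $n$, $m$ or $N$.

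## 4. Subspace Memory Algorithm

A stored perturbation can be damaged by an epoch whose gradients point the wrong way. We instead store a *subspace* for each sample. Enlarging a subspace never increases its distance to a good perturbation.

### 4.1 Algorithm Formulation

The algorithm uses three routines. Their proofs, and those of all the theorems, are in Section 7.

The first routine selects one query point for many cutting-plane procedures at once. Let $Z$ be a nonempty compact convex set. Each of finitely many *blocks* $\beta$ has a weight $\omega_\beta>0$, a linear map $M_\beta$, and a polyhedron $\mathcal P_\beta$, which initially is the whole target space of $M_\beta$. With $\pi$ the standard Gaussian measure and $*$ the convex conjugate, put

$$
\Lambda_\beta(\theta)=\ln\int_{\mathcal P_\beta}\exp\langle\theta,y\rangle\,d\pi(y),\qquad \Psi(z)=\sum_\beta\omega_\beta\,\Lambda_\beta^*(M_\beta z).
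$$

The *center* is a minimizer of $\Psi$ on $Z$. If $\Psi\equiv+\infty$ on $Z$, the routine *aborts*. In a round with center $z$, each block may receive one *cut* $a\ne0$. The cut intersects $\mathcal P_\beta$ with $\{y:\langle a,y-M_\beta z\rangle\ge0\}$.

**Lemma 1 (Centers).** *Let $z^\star\in Z$ and $A\ge1$, and let $H_\beta$ be subspaces of dimension $D_\beta\le A$. Suppose that every cut $a$ given so far to block $\beta$, at a center $z$, satisfies*

$$
\langle a,M_\beta(z^\star-z)\rangle\ge1,\qquad\|a\|\le A,\qquad\operatorname{dist}(a,H_\beta)\le\tfrac14. \tag{3}
$$

*Then the routine does not abort, and the numbers $T_\beta$ of cuts satisfy*

$$
\sum_\beta\omega_\beta T_\beta\le\sum_\beta\omega_\beta\big(2\|M_\beta z^\star\|^2+4D_\beta\ln(3A)\big).
$$

The routine does not use the subspaces $H_\beta$, so they may be chosen in hindsight.

The other two routines work in the set $\mathcal U(V,r)=\{u\in\mathcal U:\operatorname{dist}(u,V)\le r\}$ around a subspace $V$.

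**Lemma 2 (New direction).** *Let $f$ have an oracle satisfying (2) on $\mathcal U$, and let $r>0$ and $0<\gamma\le1$. With*

$$
O\big(r^2/\gamma^2+(1+\dim V)\ln(2+\dim V+1/\gamma)\big) \tag{4}
$$

*calls, one can deterministically find $\hat u\in\mathcal U(V,r)$ and a vector $e\perp V$, of norm zero or one, with the following property. Every $u\in\mathcal U$ with $f(u)\ge f(\hat u)+\gamma$ has $\langle e,u\rangle>r$.*

**Lemma 3 (Proximal step).** *Let $L$ satisfy Assumption 1. Let $\|w\|\le1$, let $0<\delta\le1/2$, and let $E\subseteq\mathbb R^n$ be a subspace. Put $F=\max_{u\in\mathcal U(V,\sqrt\delta)}L(\cdot,u)$. With $\tilde O(\dim V+1/\delta)$ calls, one can deterministically find an affine function $\ell\le F$ on $W$, with slope $g$ of norm at most 1, and a vector $x\perp E$ with $\|x\|\le1$, such that*

$$
F(w+x)+\tfrac12\|x\|^2\le\ell(w)-\tfrac12\operatorname{dist}(g,E)^2+\delta. \tag{5}
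$$

*Here $\tilde O$ hides powers of $\ln(\dim V+1/\delta)$.*

Like [1], we pass to an epigraph form, but we use one epigraph variable per sample. After $N$ calls we may subtract constants so that $L_i(0,0)=0$. Then $|L_i|\le2$ whenever $\|w\|\le1$. For a trial value $v\in[-2,2]$, let

$$
Z=\Big\{(w,c):\ \|w\|\le1,\ c\in[-2,2]^N,\ \tfrac1N\textstyle\sum_ic_i\le v\Big\}.
$$

Fix $K=2^J$ with $J\ge2$. There is one block $\beta=(i,s,l)$ for each sample $i$, *scale* $s\in\{1,\dots,J\}$ and *level* $l\in\{1,\dots,J\}$. Set

$$
\delta_s=2^{-s},\qquad\omega_\beta=2^l\delta_s,\qquad M_\beta(w,c)=\sqrt{8/\delta_s}\,(w,c_i),\qquad\tau=32J.
$$

**Algorithm 1: Subspace memory test of the value $v$**

Initialize subspaces $V_{is}=\{0\}\subseteq\mathbb R^m$ and $E_\beta=\{0\}\subseteq\mathbb R^n$, and matrices $C_\beta=0$.

In each epoch $k=1,\dots,K$, compute the center $(w_k,c_k)$, and reject if the routine aborts. Then, for every $i$ and $s$, do the following for $l=1,\dots,J$, with $\beta=(i,s,l)$.

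1. Apply Lemma 3 to $L_i$, $w_k$, $\delta_s$, $E_\beta$ and $V_{is}$, obtaining $\ell,g,x$. Put $d=\delta_s+\frac12\operatorname{dist}(g,E_\beta)^2$.
2. If $\ell(w_k)\ge c_{k,i}+d$, give block $\beta$ the cut $a=\sqrt{\delta_s/8}\,(-g,1)/d$ and go to the next level.
3. Otherwise make these updates and leave the loop over $l$.
   - Apply Lemma 2 to $L_i(w_k+x,\cdot)$ and $V_{is}$, with $r=\sqrt{\delta_s}$ and $\gamma=\delta_s$. Add $e$ to $V_{is}$.
   - If $x\ne0$, add $xx^\top/\|x\|^2$ to $C_\beta$.
   - Remove from $C_\beta$ every spectral component with eigenvalue at least $\tau$, and add its eigenvector to $E_\beta$.

Let $T_{s,l}$ be the total number of cuts at scale $s$ and level $l$. Reject if $\sum_s\delta_sT_{s,J}>353NJ$. Otherwise accept and return $\bar w=\frac1K\sum_kw_k$.

**Theorem 1.** *Let Assumption 1 hold, and let $0<\epsilon\le1/2$. Algorithm 1 with a suitable $K=\tilde O(1/\epsilon)$, combined with bisection on $v$, deterministically finds an $\epsilon$-optimal model using $\tilde O(N\epsilon^{-2})$ oracle calls.*

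The idea of the proof is as follows. Suppose that $c_{k,i}$ underestimates the loss under some fixed attack. Then either every level produces a cut, or $V_{is}$ gains a direction correlated with that attack, or $C_\beta$ gains a direction correlated with its gradient. The last two events are rare because both vectors have norm at most one. The number of cuts at a level is controlled by $\dim E_\beta$, which is a small fraction of the number of cuts at the previous level. Hence few cuts reach the last level.

### 4.2 Tracking Variant of the Algorithm

Lemma 2 alone yields a tracker.

**Theorem 2.** *For $K\ge B\ge2$ and every uncertainty set, there is a deterministic $B$-call tracker with $\mathrm{Reg}=O(\ln^2B/B)$ on every sequence allowed by Definition 1.*

Restarting normalized ascent in each epoch guarantees only $O(B^{-1/2})$.

### 4.3 Nested Training

Our baseline attacks from scratch. At a fixed $w$, project $u+\epsilon b$ onto $\mathcal U_i$ and repeat. By (2), each step from a point that is not an $\epsilon$-maximizer reduces the squared distance to a maximizer by at least $\epsilon^2$. So $O(\epsilon^{-2})$ calls give an $\epsilon$-maximizer, and hence an $\epsilon$-subgradient of $\phi_i$. Stochastic subgradient descent [7] then solves (1) with probability $2/3$ in $O(\epsilon^{-4})$ calls.

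## 5. Lower Bound Results

### 5.1 Limits of Attack Tracking

**Theorem 3.** *Let $B,K\ge1$, and let $\mathcal U$ be a Euclidean unit ball of suitable dimension, depending on $B$ and $K$.*

*(a) For every deterministic $B$-call tracker, some sequence allowed by Definition 1 gives*

$$
\mathrm{Reg}\ge\frac1{5(B+1)}.
$$

*Dimension $2(B+1)$ suffices.*

*(b) Put $\bar R=128(B+\ln(8K))$. For every randomized $B$-call tracker, some such sequence, fixed in advance, gives*

$$
\mathbb E\,\mathrm{Reg}\ge\bar R^{-4}\exp\Big(-2\sqrt{\ln(8K)\,\ln\bar R}\Big).
$$

*In both parts, each $f_k$ is a leaky ReLU of a concave piecewise affine function.*

Part (a) shows that Theorem 2 is optimal up to logarithms. Part (b) gives regret $K^{-o(1)}$ whenever $B=K^{o(1)}$. In particular, reaching regret $\epsilon$ in polynomially many epochs requires $B\ge\epsilon^{-\Omega(1)}$.

**Remark 2.** Convexity in the model does not exclude these sequences. The hard functions have $|f_k|\le1$. Put

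$$
L(w,u)=\tfrac12\sum_{k=1}^K\max\{0,\,w^{(k)}-\tfrac32\}\,(1+f_k(u)),
$$

where $w^{(k)}$ is the $k$th coordinate. At most one term is nonzero at any $w\in W$, so $L$ satisfies Assumption 1. At twice the $k$th basis vector it equals $(1+f_k)/4$.

Theorem 3 concerns attackers that must work against any trajectory of models. It does not exclude a one-step method that relies on a specially designed learner.

### 5.2 Limits of Training

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $N\ge1$ and $0<\epsilon\le1/64$. Every randomized algorithm that makes at most $c\min\{N,\epsilon^{-2}\}\epsilon^{-2}$ calls fails, with probability at least $0.9$, to find an $\epsilon$-optimal model on some instance of sufficiently large dimension. The instance satisfies Assumption 1, each $\mathcal U_i$ is the unit ball, and each $L_i$ is concave in $u$.*

The table collects the worst-case bounds. The last column combines Theorems 1 and 4 with Section 4.3 and [7].

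| Loss in $u$ | Deterministic tracking regret | Randomized tracking regret, $B=K^{o(1)}$ | Randomized training calls |
|---|---|---|---|
| Concave | at most $K^{-1/2}$ | at most $K^{-1/2}$ | $\Theta(\min\{N,\epsilon^{-2}\}\epsilon^{-2})$ |
| Quasi-concave | $\tilde\Theta(1/B)$ for $K\ge B$ | at least $K^{-o(1)}$ | $\tilde\Theta(\min\{N,\epsilon^{-2}\}\epsilon^{-2})$ |

## 6. Conclusion

For Lipschitz losses that are convex in the model, the concavity assumption of [1] can be weakened to per-sample quasi-concavity at a polylogarithmic cost in oracle calls, and the resulting complexity is tight. The guarantee for one ascent step per epoch against arbitrary models does not extend. Our algorithm instead uses about $1/\epsilon$ epochs, each with about $1/\epsilon$ calls per sample.

These results concern information only. Algorithm 1 stores $\tilde O(1/\epsilon)$ vectors per sample and uses exact Gaussian integrals over polyhedra. We make no claim about its running time or about training deep networks. The exact regret of randomized trackers remains open.

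## References

[1] Y. Esfandiari, A. Balu, K. Ebrahimi, U. Vaidya, N. Elia, S. Sarkar. A fast saddle-point dynamical system approach to robust deep learning. arXiv:1910.08623.

[2] A. Madry, A. Makelov, L. Schmidt, D. Tsipras, A. Vladu. Towards deep learning models resistant to adversarial attacks. ICLR, 2018.

[3] A. Shafahi et al. Adversarial training for free! NeurIPS, 2019.

[4] M.-F. Balcan, R. Pukdee, P. Ravikumar, H. Zhang. Nash equilibria and pitfalls of adversarial training in adversarial robustness games. arXiv:2210.12606.

[5] W. Liu, M. Khan, G. Mancino-Ball, Y. Xu. A stochastic smoothing framework for nonconvex minEmax problems with applications to Wasserstein distributionally robust optimization. arXiv:2502.17602.

[6] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

[7] A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro. Robust stochastic approximation approach to stochastic programming. SIAM J. Optim., 2009.

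[8] A. Ben-Tal, E. Hazan, T. Koren, S. Mannor. Oracle-based robust optimization via online learning. Operations Research, 2015.

[9] N. Ho-Nguyen, F. Kılınç-Karzan. Online first-order framework for robust convex optimization. arXiv:1607.06513.

[10] Y. Nesterov. Minimization methods for nonsmooth convex and quasiconvex functions. Matekon, 1984.

[11] E. Hazan, K. Levy, S. Shalev-Shwartz. Beyond convexity: stochastic quasi-convex optimization. arXiv:1507.02030.

[12] M. Sion. On general minimax theorems. Pacific J. Math., 1958.

[13] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, G. Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. arXiv:2208.03811.

[14] S. Bubeck, R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. COLT, 2015.

[15] Z. Allen-Zhu. How to make the gradients small stochastically: even faster convex and nonconvex SGD. NeurIPS, 2018.

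[16] C. Boutsidis, D. Garber, Z. Karnin, E. Liberty. Online principal components analysis. SODA, 2015.

[17] V. Feldman, W. Perkins, S. Vempala. On the complexity of random satisfiability problems with planted solutions. STOC, 2015.

[18] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[19] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

[20] Y. Li et al. Near-optimal higher-order oracle complexity for convex–concave minimax optimization. arXiv:2609.28246.

[21] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. Random Structures & Algorithms, 2007.

[22] Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. J. Amer. Statist. Assoc., 1967.

[23] O. Barndorff-Nielsen. *Information and Exponential Families in Statistical Theory.* Wiley, 1978.

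## 7. Supplementary Material

### 7.1 Additional Lemmas and Derivations

We use four classical facts.

- **Grünbaum's inequality [21].** Under a log-concave density, a half-space whose boundary contains the mean has probability at most $1-\exp(-1)$.
- **Šidák's inequality [22].** Under a centered Gaussian measure, the probability of a finite intersection of symmetric slabs is at least the product of their probabilities.
- **Exponential families [23, Chapter 9].** Let $\mathcal P$ be a polyhedron with nonempty interior, and define $\Lambda$ as in Section 4.1. Then $\Lambda^*$ is finite exactly on the interior of $\mathcal P$, and is differentiable there. At an interior point $y$, the supremum defining $\Lambda^*(y)$ is attained at $\theta=\nabla\Lambda^*(y)$. The probability measure on $\mathcal P$ proportional to $\exp\langle\theta,\cdot\rangle\,d\pi$ has mean $y$.
- **Sion's theorem [12].** Consider a continuous function on a product of two compact convex sets, quasi-convex in the minimized variable and quasi-concave in the maximized one. Its min-max and max-min values agree.

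#### Proof of Lemma 1

*Each cut raises the potential.* Let $z$ be the center, and put $\theta_\beta=\nabla\Lambda_\beta^*(M_\beta z)$. A cut passes through the interior point $M_\beta z$, so $\mathcal P_\beta$ keeps a nonempty interior. By Grünbaum's inequality, the cut lowers $\Lambda_\beta(\theta_\beta)$ by at least $-\ln(1-\exp(-1))>0.45$.

Use $\theta_\beta$ as a test point in each new conjugate. For every $z'\in Z$,

$$
\Psi_{\rm new}(z')\ge\Psi(z)+\sum_\beta\omega_\beta\langle\theta_\beta,M_\beta(z'-z)\rangle+0.45\sum_{\beta\text{ cut}}\omega_\beta .
$$

The middle term is nonnegative because $z$ minimizes $\Psi$ on $Z$. Initially $\Psi\ge0$. Therefore, at all times,

$$
\inf_Z\Psi\ge0.45\sum_\beta\omega_\beta T_\beta. \tag{6}
$$

*The potential stays small at $z^\star$.* Fix a block and drop its index. Put $y=Mz^\star$ and $S=\{\xi:|\langle a,\xi\rangle|\le1\text{ for all cuts }a\}$. By (3), $y+S\subseteq\mathcal P$. Since $S=-S$, every $\theta$ satisfies

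$$
\Lambda(\theta)-\langle\theta,y\rangle\ge-\tfrac12\|y\|^2+\ln\int_S\exp\langle\theta-y,\xi\rangle\,d\pi(\xi)\ge-\tfrac12\|y\|^2+\ln\pi(S).
$$

Thus $\Lambda^*(y)\le\frac12\|y\|^2-\ln\pi(S)$.

The set $S$ contains the intersection of two independent events.

- The first is $\|P_H\xi\|\le1/(2A)$. If $D=0$, it is certain. Otherwise, confining each of the $D$ coordinates to $[-1/(2A\sqrt D),\,1/(2A\sqrt D)]$ shows that its probability is at least $(3A\sqrt D)^{-D}\ge(3A)^{-3D/2}$.
- The second is $|\langle a,P_{H^\perp}\xi\rangle|\le1/2$ for all cuts. Each of these variables has standard deviation at most $1/4$. By Šidák's inequality, the probability is at least $0.954^T\ge\exp(-0.05T)$.

Hence

$$
\Psi(z^\star)\le\sum_\beta\omega_\beta\Big(\tfrac12\|M_\beta z^\star\|^2+\tfrac32D_\beta\ln(3A)+0.05\,T_\beta\Big).
$$

This is finite, so the routine does not abort. Combine it with (6) and divide by $0.4$. ∎

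**Lemma 4 (Search).** *Let $r>0$ and $0<\gamma\le1$. There is a deterministic procedure that proposes points $u_t\in\mathcal U(V,r)$, receives vectors $b_t$ with $\|b_t\|\le1$, and stops within the number of steps in (4). When it stops, no $u\in\mathcal U(V,r)$ satisfies $\langle b_t,u-u_t\rangle\ge\gamma$ for all $t$.*

*Proof.* Propose the centers of a single block with

$$
Z=\mathcal U(V,r),\qquad M=P_V+\tfrac4\gamma P_{V^\perp},\qquad a_t=M^{-1}b_t/\gamma .
$$

Let $A=\dim V+1/\gamma$. Stop if $b_t=0$, if the routine aborts, or if the number of cuts exceeds $2+32r^2/\gamma^2+4\dim V\ln(3A)$.

A point $u$ satisfying all the inequalities would exclude $b_t=0$. It would also satisfy (3) with $H=V$, and $\|Mu\|^2\le1+16r^2/\gamma^2$. Lemma 1 would then exclude the other two reasons for stopping. ∎

#### Proof of Lemma 2

Run Lemma 4 with the oracle's vectors $b_t$, and let $\hat u$ be the best point queried. The set

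$$
Y=\{u\in\mathcal U:\langle b_t,u-u_t\rangle\ge\gamma\text{ for all }t\}
$$

is known, compact, convex and disjoint from $\mathcal U(V,r)$. By (2), it contains every $u\in\mathcal U$ with $f(u)\ge f(\hat u)+\gamma$.

If $Y$ is empty, take $e=0$. Otherwise let $p$ be the point of least norm in $P_{V^\perp}Y$, and take $e=p/\|p\|$. Then $\langle e,u\rangle\ge\|p\|>r$ on $Y$. ∎

#### Proof of Lemma 3

Write $\mathcal U'=\mathcal U(V,\sqrt\delta)$ and $X=E^\perp$, and let $X_1$ be the unit ball of $X$. Translate the model variable so that $w$ is the origin. A *minorant* is a convex combination of the tangent functions in the model variable that the oracle returns at points of $X_1\times\mathcal U'$. Every minorant lies below $F$ and has slope of norm at most 1.

Call $q(x)=\frac\rho2\|x-y\|^2+\text{const}$ *admissible* if $\rho\ge1$, $y\in X$ and $\|y\|\le1-1/\rho$. Put

$$
\operatorname{val}(q)=\min_{X_1}(F+q),\qquad\nu(\ell)=\min_X(\ell+q).
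$$

For a minorant with slope $g$, the second minimum is attained at $x_\ell=y-P_Xg/\rho$, which lies in $X_1$. Fix $\gamma\in(0,1]$.

*Step 1: finding a minorant with $\nu(\ell)\ge\operatorname{val}(q)-3\gamma$.* Let $\ell_{\rm in}$ be the tangent at $(y,0)$. The Lipschitz bounds give

$$
\nu(\ell_{\rm in})\le\operatorname{val}(q)\le\nu(\ell_{\rm in})+2.
$$

To test a number $c$ in this interval, set $\ell=\ell_{\rm in}$ and start the search of Lemma 4 on $\mathcal U'$. Repeatedly call the oracle at $(x_\ell,u)$, where $u$ is the current proposal.

- If $L(x_\ell,u)+q(x_\ell)<c$, pass $b$ to the search.
- Otherwise replace $\ell$ by $(1-\theta)\ell+\theta\ell'$, where $\ell'$ is the returned tangent, with slope $g'$. Use $\theta=2/(t+2)$ at the $t$th replacement.

A replacement is a Frank–Wolfe step. It changes $\nu(\ell)$ by exactly

$$
\theta(\ell'-\ell)(x_\ell)-\frac{\theta^2}{2\rho}\|P_X(g'-g)\|^2\ \ge\ \theta(c-\nu(\ell))-2\theta^2.
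$$

By induction, $c-\nu(\ell)\le8/(t+3)$ after $t$ replacements. After $\lceil8/\gamma\rceil$ of them, the test ends with $\nu(\ell)\ge c-\gamma$.

Suppose instead that the search stops first. By Lemma 4 and (2), for each $u\in\mathcal U'$ some queried $x$ has $L(x,u)+q(x)\le c+\gamma$. Sion's theorem on $X_1\times\mathcal U'$ then gives $\operatorname{val}(q)\le c+\gamma$. Bisection on $c$, down to width $\gamma$, completes Step 1.

*Step 2: locating $x$.* Start with $q_0=\frac12\|x\|^2$. Given $q_j$, obtain $\ell_j$ from Step 1, let $x_j$ minimize $\ell_j+q_j$ on $X$, and set

$$
q_{j+1}=q_j+2^{j-1}\|x-x_j\|^2.
$$

The curvature of $q_j$ is $2^j$, and its center moves by at most $2^{-j-1}$ in this update. So every $q_j$ is admissible.

Let $x_j^\star$ attain $\operatorname{val}(q_j)$. Since $\ell_j\le F$,

$$
\operatorname{val}(q_j)\ge(\ell_j+q_j)(x_j^\star)\ge\operatorname{val}(q_j)-3\gamma+2^{j-1}\|x_j^\star-x_j\|^2 .
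$$

Thus $2^{j-1}\|x_j^\star-x_j\|^2\le3\gamma$, and so $\operatorname{val}(q_{j+1})\le\operatorname{val}(q_j)+3\gamma$.

At $h=\lceil\log_2(6/\gamma)\rceil$ we have $\|x_h^\star-x_h\|\le\gamma$. The function $F+q_0$ is 2-Lipschitz on $X_1$, and $q_0\le q_h$. Therefore

$$
(F+q_0)(x_h)\le\operatorname{val}(q_h)+2\gamma\le\min_X(\ell_0+q_0)+(3h+5)\gamma .
$$

Choose $\gamma=\Theta(\delta/\ln(2/\delta))$ so that $(3h+5)\gamma\le\delta$. This gives (5) with $x=x_h$ and $\ell=\ell_0$.

There are $O(\ln^2(2/\gamma))$ tests. Each makes $O(1/\gamma)$ replacements and runs one search with $r^2=\delta$. The total is $\tilde O(\dim V+1/\delta)$ calls. ∎

### 7.2 Convergence Proofs

#### Proof of Theorem 1

*Step 1: the stored matrices.* The range of $C_\beta$ is always orthogonal to $E_\beta$. Hence the removed eigenvectors are orthogonal to each other and to the range of the final $C_\beta$. No eigenvalue ever exceeds $\tau+1$. It follows that the nonzero vectors $x$ entered in block $\beta$ satisfy

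$$
\sum_x\frac{xx^\top}{\|x\|^2}\preceq(\tau+1)I. \tag{7}
$$

Put $T_{s,0}=NK$. Level $l$ at scale $s$ is visited at most $T_{s,l-1}$ times. A visit adds at most 1 to a trace, and each new dimension of $E_\beta$ removes at least $\tau$. Hence

$$
\sum_i\dim E_{(i,s,l)}\le T_{s,l-1}/\tau. \tag{8}
$$

*Step 2: every $v\ge\Phi^\star$ is accepted.* Let $w^\star$ solve (1), and put $c_i^\star=\phi_i(w^\star)$. Then $z^\star=(w^\star,c^\star)\in Z$. Take $A=2K$ and $H_\beta=E_\beta\times\mathbb R$, using the last value of $E_\beta$.

Since $\ell\le\phi_i$, every cut satisfies

$$
\langle a,M_\beta(z^\star-(w_k,c_k))\rangle=\frac{(\ell(w_k)-c_{k,i})+(c_i^\star-\ell(w^\star))}{d}\ge1 .
$$

Also $d\ge\delta_s$, and $d\ge\sqrt{2\delta_s}\operatorname{dist}(g,E_\beta)$ when the cut is made. As $E_\beta$ only grows, $\|a\|\le A$ and $\operatorname{dist}(a,H_\beta)\le1/4$. So Lemma 1 applies, and there is no abort.

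We have $\|M_\beta z^\star\|^2\le40/\delta_s$ and $\ln(3A)\le2J$. Put $\Sigma=\sum_{s,l=1}^J2^l\delta_sT_{s,l}$. Lemma 1 and (8) give

$$
\Sigma\le\sum_{s,l=1}^J2^l\delta_s\Big(\frac{80N}{\delta_s}+8JN+\frac{T_{s,l-1}}4\Big)\le176NJK+\frac{NK+\Sigma}2 .
$$

Thus $\Sigma\le353NJK$. The terms with $l=J$ give $\sum_s\delta_sT_{s,J}\le353NJ$, so the test accepts.

*Step 3: an accepted run returns a good model.* Let $u_i^\circ$ maximize $L_i(\bar w,\cdot)$. Let $\ell_i^\circ$ be a tangent of $L_i(\cdot,u_i^\circ)$ at $\bar w$, with slope $g_i^\circ$ of norm at most 1. Put $\Delta_{ik}=\ell_i^\circ(w_k)-c_{k,i}$, which is at most 4. Since $\ell_i^\circ$ is affine,

$$
\Phi(\bar w)\le v+\frac1{NK}\sum_{i,k}\Delta_{ik}. \tag{9}
$$

Fix a scale $s$ and write $\delta=\delta_s$. We count the pairs $(i,k)$ with $\Delta_{ik}>4\delta$. At most $T_{s,J}$ of them produce a cut at every level. Each of the others reaches line 3 of Algorithm 1 at some level, where (5) gives

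$$
F(w_k+x)+\tfrac12\|x\|^2<c_{k,i}+2\delta. \tag{10}
$$

There are two cases.

- Suppose that $L_i(w_k+x,u_i^\circ)\ge F(w_k+x)+\delta$. Lemma 2 gives $\langle e,u_i^\circ\rangle>\sqrt\delta$. The nonzero vectors added to $V_{is}$ are orthonormal. By Bessel's inequality, this case occurs at most $1/\delta$ times for each $i$.
- Otherwise $\ell_i^\circ(w_k+x)<F(w_k+x)+\delta$. Together with (10) and $\Delta_{ik}>4\delta$, this gives
$$
-\langle g_i^\circ,x\rangle>\delta+\tfrac12\|x\|^2\ge\sqrt{2\delta}\,\|x\| .
$$
In particular $x\ne0$. By (7), this case occurs at most $(\tau+1)/(2\delta)$ times for each $i$ and $l$.

Both counts hold for all vectors of norm at most 1, so it does not matter that $u_i^\circ$ and $g_i^\circ$ depend on the run.

Now use $\Delta_{ik}\le4/K+8\sum_s\delta_s\mathbf 1[\Delta_{ik}>4\delta_s]$ in (9). This yields

$$
\Phi(\bar w)\le v+\frac4K+\frac8K\Big(353J+J+\frac{J^2(\tau+1)}2\Big)=v+O(J^3/K).
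$$

*Step 4: bisection and cost.* The value $2$ is accepted, and every rejected value is below $\Phi^\star$. Bisection on $[-2,2]$ therefore finds an accepted $v\le\Phi^\star+1/K$ in $O(J)$ runs. So some $K=O(\epsilon^{-1}\ln^3(2/\epsilon))$ gives an $\epsilon$-optimal model.

Each run invokes Lemmas 2 and 3 a total of $O(NKJ^2)$ times. Each invocation costs $\tilde O(K)$ calls, because $\dim V_{is}\le K$ and $1/\delta_s\le K$. The total is $\tilde O(NK^2)=\tilde O(N\epsilon^{-2})$. ∎

#### Proof of Theorem 2

Split the epochs into windows of length $K_0=2^J$, the last possibly shorter. For each $\delta\in\{1,\frac12,\dots,\frac1{K_0}\}$, keep a subspace $V_\delta$, and reset it to $\{0\}$ at the start of every window.

In each epoch and for each $\delta$, apply Lemma 2 with $\gamma=\delta$ and $r^2=K_0\delta^2$, and add $e$ to $V_\delta$. Play the best point found. This costs $O(K_0J^2)$ calls per epoch.

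Fix $u\in\mathcal U$. By Bessel's inequality, at most $1/(K_0\delta^2)$ epochs of a window have $f_k(u)-f_k(u_k)\ge\delta$. These differences never exceed 2. Their sum over a window is therefore at most

$$
K_0\cdot\frac1{K_0}+\sum_\delta\frac{2\delta}{K_0\delta^2}\le5 .
$$

For large $B$, take $K_0=\Theta(B/\ln^2B)$ with $K_0\le K$. Then $\mathrm{Reg}\le5\lceil K/K_0\rceil/K\le10/K_0$. For bounded $B$, the trivial bound $\mathrm{Reg}\le2$ suffices. ∎

### 7.3 Proofs of the Lower Bounds

#### Proof of Theorem 3

*The hard functions.* Index the coordinates by pairs $(p,q)$, with $1\le p\le R$ and $1\le q\le Q$. Put

$$
a_{pq}(u)=\frac1Q\sum_{q'=1}^Qu_{pq'}-u_{pq},\qquad\mu=\frac1{Q\sqrt R}.
$$

For a bit array $y\in\{0,1\}^{R\times Q}$ and $0<\eta<1$, define

$$
h_y(u)=\min\Big\{\mu,\ \min_{(p,q):\,y_{pq}=1}a_{pq}(u)\Big\},\qquad f_y=\max\{h_y,\ \eta h_y\}.
$$

At a query $u$, the oracle lists the pairs with $a_{pq}(u)<\mu$ in increasing order of $a_{pq}(u)$, breaking ties lexicographically. It *reads* their bits until it finds a 1. It returns $f_y(u)$ and $b=\nabla a_{pq}$ for that pair, or $b=0$ if there is none.

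The vector $b$ is a supergradient of $h_y$ of norm at most 1, and $f_y$ is an increasing 1-Lipschitz function of $h_y$. So (2) holds. The answer depends only on the bits read. It also determines $\nabla f_y(u)$ wherever that gradient exists.

We use two observations.

- **(A)** For each $p$ we have $\sum_qa_{pq}(u)=0$, so some $a_{pq}(u)$ is nonpositive. Hence, if $f_y(u)>0$, evaluating $u$ reads at least $R$ distinct bits.
- **(B)** For $\sigma\in\{1,\dots,Q\}^R$, let $u^\sigma$ equal $R^{-1/2}$ at the pairs $(p,\sigma_p)$ and zero elsewhere. If all the bits $y_{p\sigma_p}$ vanish, then $f_y(u^\sigma)=\mu$. In every case, $-\eta\le f_y\le\mu$ on the unit ball.

Treat the played point as one more evaluation, so that an epoch contains at most $B+1$ evaluations.

*Part (a).* Take $R=1$, $Q=2(B+1)$ and $\eta=\mu/10$. Run the tracker as if all bits were 1. Each evaluation then reads exactly one bit and returns a nonpositive value.

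Let $y_k$ be the indicator of the bits read in epoch $k$. The sequence $f_{y_1},\dots,f_{y_K}$ produces the same run. At least half the entries of each $y_k$ are zero, so some coordinate is zero in at least half the epochs. By (B),

$$
\mathrm{Reg}\ge\frac\mu2-\eta=\frac1{5(B+1)}.
$$

*Part (b).* Let $\lambda=\ln(8K)$, and let $R$ be the least power of two with $R\ge64(B+\lambda)$. Then $256\le R\le\bar R$. Set

$$
t=\Big\lceil\sqrt{\lambda/\ln R}\,\Big\rceil,\qquad\rho=R^{-t},\qquad Q=R^2\lceil\exp(\lambda/t)\rceil,\qquad\eta=\rho\mu/4 .
$$

Since $\lambda\le R/64$ and $\ln R\le R/32$, we have $\lambda+t\ln R\le R/8$. Consequently $t\le R$, and

$$
\exp(-R/8)\le\frac\rho{8K},\qquad(R/Q)^t\le\frac\rho{8K}. \tag{11}
$$

Choose $\sigma$ uniformly at random, and call the pairs $(p,\sigma_p)$ *planted*. Independently in each epoch, draw $y$ as follows. The unplanted bits are independent and fair. For the planted bits, choose a uniformly random polynomial of degree less than $t$ over the field $\mathbb F_R$. Evaluate it at the $R$ field elements, and apply a fixed nonzero $\mathbb F_2$-linear functional to each value. Any $t$ planted bits are then independent and fair. All $R$ of them vanish with probability at least $\rho$, because the polynomial may be zero.

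By (B), the expected average payoff of $u^\sigma$ is at least $\rho\mu-\eta=3\rho\mu/4$.

Call an epoch *bad* as soon as it has read $R$ distinct bits or $t$ distinct planted bits. Up to the moment when an epoch first becomes bad, each newly read bit is fair, conditionally on $\sigma$, the tracker's coins and all earlier reads. So the probability that some epoch is bad is the same as in the experiment where *all* bits are independent and fair. We bound it in that experiment.

- Each evaluation stops at its first 1, so an epoch reads at most $B+1\le R/4$ distinct ones. By Hoeffding's inequality, it reads $R$ distinct bits with probability at most $\exp(-R/8)$.
- The positions read are independent of $\sigma$. A fixed set of fewer than $R$ positions contains $t$ planted pairs with probability at most $\binom RtQ^{-t}\le(R/Q)^t$.

By (11), some epoch is bad with probability at most $\rho/4$. If none is, (A) shows that all the tracker's payoffs are nonpositive. Its expected average payoff is therefore at most $\rho\mu/4$, and

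$$
\mathbb E\,\mathrm{Reg}\ge\frac{\rho\mu}2\ge\frac14R^{-t-5/2}\exp(-\lambda/t)\ge\frac14R^{-7/2}\exp\big(-2\sqrt{\lambda\ln R}\big).
$$

Since $256\le R\le\bar R$, this is at least the stated bound. By averaging, some fixed sequence achieves it. ∎

#### Proof of Theorem 4

Put $\alpha=32\epsilon$, $T=\lfloor1/(2\alpha^2)\rfloor$, $N'=\min\{N,T\}$ and $\eta=\epsilon/(20T)$.

*A flattened product.* With $\psi(x)=\max\{0,|x|-\eta\}$, define

$$
G(y,x)=\min_{|y'|\le1}\ \max_{|x'|\le1}\ \big[y'x'+\psi(y-y')-\psi(x-x')\big].
$$

The minimum and maximum can be exchanged. The two orders show that $G$ is convex in $y$ and concave in $x$. It is 1-Lipschitz in each variable.

Choosing $y'=0$ in one order and $x'=0$ in the other shows that $G=0$ when $|y|,|x|\le\eta$. Choosing $y'=y$ and $x'=x$ in the same way shows that $|G(y,x)-yx|\le\eta$ when $|y|,|x|\le1$.

*The instance.* Divide the samples into $N'$ groups, each of size at least $\lfloor N/N'\rfloor$. Draw a uniformly random orthonormal frame $a_1,\dots,a_{N'}$ in $\mathbb R^n$. For each group $j$, independently draw such a frame $e_{j,1},\dots,e_{j,T+1}$ in $\mathbb R^m$. Every sample in group $j$ has the loss

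$$
L(w,u)=\frac12\Big[G(y,x)+\min\Big\{\alpha x,\ \min_{t\le T}\big(z_t-3\eta(T+1-t)\big)\Big\}\Big],
$$

where $y=\langle a_j,w\rangle$, $z_t=\langle e_{j,t},u\rangle$ and $x=\langle e_{j,T+1},u\rangle$. This loss is convex–concave and 1-Lipschitz in each argument. The oracle returns the subgradient and supergradient of least norm.

*What the calls reveal.* Let $t\le T$. Suppose that $|y|<\eta$, $|x|<\eta$, and $|z_{t'}|<\eta$ for all $t'\ge t$. Then, in a neighborhood of the query,

$$
L=\tfrac12\min_{t'\le t}\big(z_{t'}-3\eta(T+1-t')\big). \tag{12}
$$

Consider a simulated run in which, for $t\le T$, the $t$th call to group $j$ is answered using (12). This call *exposes* $e_{j,t}$. Later calls to the group are answered truthfully, and they expose $a_j$ and $e_{j,T+1}$.

Condition on the algorithm's coins and the exposed vectors. Each unexposed vector is then uniform on the unit sphere orthogonal to the exposed members of its frame. Take $n$ and $m$ large enough, and apply Chebyshev's inequality and a union bound. With probability at least $0.9$, every query and the output have inner product less than $\eta$ in absolute value with every vector unexposed at that time. On this event, the simulated and true runs coincide.

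*The error.* Suppose that the algorithm makes at most $N'T/2$ calls, and that the event above holds. At least half the groups receive at most $T$ calls. These groups contain at least $N/4$ samples, and they have $|y|<\eta$ at the output $\hat w$. We may assume that $\|\hat w\|\le1$.

For these samples, the feasible perturbation with $x=1/2$ and all $z_t=\alpha$ gives $\phi_i(\hat w)\ge\alpha/4-\epsilon/4$. For every sample, $u=0$ gives $\phi_i(\hat w)\ge-\epsilon/4$. Therefore

$$
\Phi(\hat w)\ge\frac\alpha{16}-\frac\epsilon4=\frac{7\epsilon}4 .
$$

On the other hand, $w=-\alpha\sum_ja_j$ has norm at most 1. At this model every loss is at most $\frac12(-\alpha x+\eta+\alpha x)\le\epsilon/4$. Hence $\Phi(\hat w)-\Phi^\star>\epsilon$.

Finally, $N'T/2=\Omega(\min\{N,\epsilon^{-2}\}\epsilon^{-2})$. Averaging over the frames gives a fixed instance on which the algorithm fails with probability at least $0.9$. ∎
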